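# Decoupling Independent Targets in Adaptive Informative Path Planning

Claude

*Autonomous unpublished manuscript*

## Abstract

A robot with a long range sensor can screen many places cheaply, look again at the promising ones, and travel only to the few that remain. On such problems an adaptive policy can beat every fixed path by a polynomial factor, so guarantees that degrade with the adaptivity gap say little.

We show that for static, mutually independent targets, a single target determines how often one must replan. Assume that readings take finitely many values and that the utility is a sum of monotone terms in $[0,1]$, one per target. Let $\mathrm{OPT}_d$ be the value of the best adaptive policy that uses at most $d$ locations per target. Then $d$ rounds of nonadaptive sorties, each sortie within the original budget, can collect $(1-\varepsilon)\mathrm{OPT}_d$. The number of sorties per round is polynomial in $d$, $1/\varepsilon$, and the logarithms of the problem size and of $1/\mathrm{OPT}_d$. This holds under arbitrary motion constraints and against fully communicating teams.

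For search and rescue with independent cells, arbitrary occlusions, and sensor reliability bounded below, logarithmically many rounds and polylogarithmically many sorties therefore suffice whenever the optimum is at least inverse polynomial. This number of rounds is optimal up to a $\log\log$ factor. These are existence results: under the randomized exponential time hypothesis, no polynomial time algorithm attains such a guarantee in general.

## 1 Introduction

In search and rescue, a robot usually learns about a place long before it can act there. A distant, noisy detection justifies a second look, and several detections justify a trip. One flight may provide the first look at some targets and the fifth look at others, and what it finds determines which places are convenient to visit next. An optimal policy may thus base every move on everything seen so far.

Singh, Krause and Kaiser [2009] proposed to approach such problems by calling a nonadaptive path planner repeatedly. Their guarantee is inversely proportional to a bound on the *adaptivity gap*, the ratio between the values of the best policy and the best fixed path. For large gaps they suggested an exploration term, without a guarantee. The gap in search and rescue can be nearly linear in the number of cells (Proposition 6). This leaves open whether a small amount of replanning can compete with full adaptivity where adaptivity matters most.

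Later work covers other regimes. If a location reveals only its own independent state and the utility is monotone submodular, the gap is at most two [Gupta *et al.*, 2017; Bradac *et al.*, 2019]. Bandits whose arms each occupy one location can be decomposed arm by arm [Guha and Munagala, 2009]. Neither model allows sensing at a distance. Adaptive submodularity [Golovin and Krause, 2011] fails because a detection increases the expected gain of a rescue. Lim *et al.* [2016] and Tan *et al.* [2023] minimize travel for an explicit list of scenarios, the latter with a number of rounds logarithmic in its length. For independent targets that list is exponentially long.

The closest result is the polylogarithmic adaptivity gap of Li *et al.* [2025] for probing with a maximum of additive functions. In our terms it covers one error-free look followed by a rescue. Noisy sensors require logarithmically many looks, and losing a polylogarithmic factor for each would be superpolynomial. In this paper we prove that the losses need not multiply. Our contributions, all for static independent targets, are:

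- A decoupling theorem. Any policy that uses $d$ locations per target is matched, up to a factor $1-\varepsilon$, by $d$ rounds of nonadaptive sorties, with the overhead stated above. Each target follows its own table, and the targets interact only through a planner for additive rewards.
- The same guarantee for teams that communicate only between rounds, against teams that communicate continuously.
- For search and rescue with sensor reliability bounded below, a guarantee that does not involve the adaptivity gap, and a nearly matching lower bound on the number of rounds.
- A conditional proof that such policies cannot be found in polynomial time in general.

## 2 Problem statement

Let $\mathcal V$ be a finite set of locations. The motion constraints are given by a nonempty family $\mathcal F$ of subsets of $\mathcal V$, called *plans*, which is closed under taking subsets. The standard example consists of the sets that a tour of length at most $B$ from a base can visit. Carrying out one plan is a *sortie*.

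There are $n$ *targets* with independent random states $\mathcal X_1,\dots,\mathcal X_n$, which do not change over time. The state $\mathcal X_j$ includes the sensor noise. It determines a reading $\mathcal Y_{s,j}$, with at most $q$ possible values, at each location $s$. Readings of the same target may be dependent in any way, and a reading is constant if $s$ cannot see $j$. Returning to a location gives the same reading, so repeated independent measurements count as separate locations. Visiting $\mathcal A\subseteq\mathcal V$ earns
$$\sum_{j=1}^n u_j(\mathcal A,\mathcal X_j),$$
where each $u_j$ takes values in $[0,1]$ and is nondecreasing in $\mathcal A$.

An *adaptive policy* chooses locations one at a time, using all earlier readings and possibly randomness. The set it visits must always be a plan. We write $\mathrm{OPT}$ for the largest expected utility of such a policy.

A *$(t,L)$-policy* works in $t$ rounds. At the start of each round it chooses $L$ plans, using only readings from earlier rounds. It earns the utility of all the locations it visits. Our goal is to approach $\mathrm{OPT}$ with small $t$ and $L$.

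## 3 Structure in policies and plans

A robot can see a target from many places, yet need only a few of these views. We say that a policy has *depth* $d$ if it operates as follows. At each location it chooses the targets for which to *consult* that location, and it sees only those readings. It consults at most $d$ locations per target, and $u_j$ is evaluated on the locations consulted for $j$.

Let $\mathrm{OPT}_d$ be the best value at depth $d$. If no plan contains more than $d$ locations that affect the readings or utility of one target, then $\mathrm{OPT}_d=\mathrm{OPT}$. Small depth does not limit how often a policy reacts: at depth two it can still change course at every step.

A *history* of target $j$ is a sequence of consulted locations together with their readings. By independence, the law of $\mathcal X_j$ given everything a policy has seen equals its law given the history of $j$.

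We assume nothing further about $\mathcal F$, and rely instead on a property of all set families. Fix an integer $m\ge1$. A *seed* of a family $\mathcal C$ is a set of fewer than $m$ elements that is contained in a member of $\mathcal C$. For a seed $F$, let
$$\mathrm{Out}_{\mathcal C}(F)=\{a: F\cup\{a\}\text{ is contained in no member of }\mathcal C\}.$$

**Proposition 1.** *Let $0<\eta<1$ and $\ell\ge\max\{1,\ln(M+1)\}$. Every family of subsets of an $M$-element set can be partitioned into at most $\exp(5m\ell^2/\eta)$ classes such that*
$$|T\cap\mathrm{Out}_{\mathcal C}(F)|\le\eta|T|$$
*for every class $\mathcal C$, every $T\in\mathcal C$ and every seed $F$ of $\mathcal C$.*

Suppose that a new set, like $T$, has small intersection with every $\mathrm{Out}_{\mathcal C}(F)$. Then most of it can be split greedily into batches of size $m$, each contained in a member of $\mathcal C$. This lets us certify approximate feasibility by a limited number of linear tests. Complete proofs of all results are in the Appendix.

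## 4 Planning for a single robot

### 4.1 The nonadaptive subroutine

An *$\alpha$-planner* receives nonnegative weights on the locations and returns a plan whose total weight is at least $1/\alpha$ times the maximum. If computation is no concern, take $\alpha=1$. For tours in an undirected graph this is the orienteering problem, which has polynomial time planners with constant $\alpha$ [Chekuri *et al.*, 2008].

### 4.2 Replanning in rounds

A *request* $(h,s)$ asks to consult location $s$ for a target whose history is $h$. A *table* gives each request a probability $c(h,s)$ and a weight $v(h,s)\ge0$, with $\sum_s c(h,s)\le1$ for every $h$. At depth $d$ it has at most $n(q|\mathcal V|+1)^{d+1}$ entries, and each entry concerns only one target.

> **Algorithm 1: TRIAGE**
>
> **Input:** a table $(c,v)$, integers $d$ and $L$, an $\alpha$-planner.
>
> All targets start active, with empty histories. Repeat $d$ times:
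>
> 1. Each active target, with history $h$, independently requests $s$ with probability $c(h,s)$. With the remaining probability it becomes inactive.
> 2. Call the planner $L$ times. In each call, a location weighs the total $v$ of its requests, or zero if an earlier plan of this round contains it.
> 3. Fly the $L$ sorties. Extend the history of each target whose requested location was visited, and make the other targets inactive. Ignore unrequested readings.

**Theorem 2.** *In the model of Section 2, let $d\ge1$, $0<\varepsilon<1$ and $\mathrm{OPT}_d>0$, and put*
$$\Lambda=\ln\frac{3qn|\mathcal V|}{\min\{1,\mathrm{OPT}_d\}}.$$
*There is a table with which* TRIAGE, *using any $\alpha$-planner and*
$$L=\alpha\,(2d\Lambda/\varepsilon)^{O(1)}$$
*sorties in each of $d$ rounds, has expected utility at least $(1-\varepsilon)\mathrm{OPT}_d$.*

The guarantee is multiplicative even when the optimum collects a tiny share of the available utility. It requires neither submodularity nor a bounded sensor range. The exponent is large and we have not optimized it: the proof gives $L=\lceil\alpha P^{54}\rceil$ with $P=O(d^2\Lambda/\varepsilon^2)$.

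### 4.3 Balancing exploration and exploitation

The proof fits a table to one typical run of the optimal policy, so that the table reproduces the run's reward and passes the tests from Proposition 1. If the table has a short description, it cannot have memorized the lucky readings of that run, and it therefore works on fresh readings too.

The difficulty is that a run may contain very many exploratory looks of small value and only a few rescues. A description detailed enough for the looks could memorize the rescues. We therefore fix the table in decreasing order of value. For a run of total value $K$, decisions worth about $w$ are fixed while the description is still much shorter than $K/w$. Later, finer decisions never change their value. The errors then add over the levels of a history instead of multiplying.

Several tools are adapted from earlier work. Indexing exceptional sets by small seeds goes back to Kleitman and Winston [1982]. The fitting step is a boosting argument in the style of Trevisan *et al.* [2009] and Hébert-Johnson *et al.* [2018]. Equation (2) is a pathwise form of the performance difference identity of Kakade and Langford [2002].

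## 5 Planning for multiple robots

Let robot $i$ have the plans $\mathcal F_i$, for $i=1,\dots,k$. A *team plan* is a union of one plan from each family. A team that shares every reading immediately is an adaptive policy for the family of team plans, since its simultaneous moves can be listed one after another. Sequential allocation turns $\alpha$-planners for the robots into an $(\alpha+1)$-planner for the team [Singh *et al.*, 2007]. Applying Theorem 2 to team plans gives:

**Corollary 3.** *Theorem 2 holds for any number of robots, with $\alpha+1$ in place of $\alpha$ and with $\mathrm{OPT}_d$ the value of the best fully communicating team of depth $d$. Each robot flies $L$ sorties per round, and the robots exchange readings only between rounds.*

The adaptive guarantee of Singh *et al.* [2009] for sequential allocation is measured against a collection of single robot policies. A communicating team can be a much stronger benchmark, so some communication is necessary.

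**Proposition 4.** *There are instances with $k$ identical robots in which a communicating team of depth two earns $\Omega(k/\log k)$ times as much as any team with the same budgets whose robots act only on their own readings.*

## 6 Case studies

We apply the theorem to search and rescue, and then use constructed instances to examine its limits.

### 6.1 Case Study I: Rescue with a noisy long range sensor

The targets are cells, each occupied by a survivor independently with its own probability. Each location sees an arbitrary set of cells, which allows any range and any occlusions. The readings are binary and conditionally independent given the occupancies. For each visible pair of a location and a cell, the detection probability exceeds the false alarm probability by at least $\beta>0$. A survivor in cell $j$ is rescued when a robot visits a given set $\mathcal W_j$ of locations. The utility is the number of survivors rescued.

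**Theorem 5.** *In this model, for any motion constraints, any number of robots, $0<\varepsilon<1$ and $\mathrm{OPT}>0$, there is a $(t,L)$-policy that rescues at least $(1-\varepsilon)\mathrm{OPT}$ survivors in expectation, where*
$$t=1+\left\lceil\frac{2}{\beta^2}\ln\frac{2n^2}{\varepsilon\,\mathrm{OPT}}\right\rceil,\qquad L=\left(\frac{2}{\beta\varepsilon}\ln\frac{3n|\mathcal V|}{\min\{1,\mathrm{OPT}\}}\right)^{O(1)}.$$

Here the benchmark has no restriction on its depth. For constant $\beta$ and $\varepsilon$ and $\mathrm{OPT}\ge n^{-O(1)}$, the policy plans $O(\log n)$ times and travels a polylogarithmic factor farther than the benchmark.

### 6.2 Case Study II: Hard environments

Both the rounds and the extra travel are necessary.

**Proposition 6.** *The model of Section 6.1 contains the following single robot instances, for arbitrarily large $n$.*

*(a) An undirected tree with $\beta=1/2$, $|\mathcal V|=O(n^2)$ and $\mathrm{OPT}\ge1/3$, on which every $(t,L)$-policy has value at most $16\,tL(\log_2 n+2)\,n^{-1/t}$.*

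*(b) A directed tree with $\mathrm{OPT}_2=\Omega(\log n/\log\log n)$, on which every $(t,L)$-policy has value at most $2tL$.*

With $t=L=1$, part (a) gives an adaptivity gap of $\Omega(n/\log n)$. With polylogarithmic $L$, it shows that a constant fraction of $\mathrm{OPT}$ requires $\Omega(\log n/\log\log n)$ rounds.

Running TRIAGE takes only table lookups and planner calls. Finding a good policy of any kind is hard.

**Proposition 7.** *Assume the exponential time hypothesis for randomized algorithms, and fix $C\ge1$. No polynomial time policy achieves value $\mathrm{OPT}/(\log|\mathcal V|)^C$ with travel at most $B(\log|\mathcal V|)^C$ on all instances of Section 6.1. This holds even for one robot on a tree, with error-free readings and two relevant locations per cell.*

## 7 Conclusions

For static independent targets, the advantage of full adaptivity can be recovered by decisions made separately for each target, a planner for additive rewards, and additional sorties. The number of rounds is the number of locations that one target needs. In search and rescue with reliable sensors this number is logarithmic, although the adaptivity gap can be nearly linear.

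We have not treated moving survivors or dependence between targets, such as unknown cluster centers. The best exponent in Theorem 2 is open. So is the question of which visibility structures allow a good table to be computed efficiently.

## APPENDIX

### Proof of Proposition 1

Put the empty set, if present, in a class of its own. We split the rest by a recursive procedure. Its input is a family $\mathcal C$ and a probability vector $\mu$ on the ground set that is positive on every member of $\mathcal C$. Initially $\mu$ is uniform.

Suppose the current $\mathcal C$ violates the conclusion. Then there are $T,T'\in\mathcal C$ and a seed $F\subseteq T'$ such that $O=\mathrm{Out}_{\mathcal C}(F)$ satisfies $|T\cap O|>\eta|T|$. Note that $T'\cap O=\emptyset$. If $\mu(O)\ge\eta/4$, remove $T'$ from $\mathcal C$. Otherwise remove $T$. Give the removed set the label $O$.

Repeat until no violation remains, and output the remaining family as a class if it is nonempty. Then, for each label $O$, recurse on the sets with that label, updating $\mu$ as follows:

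- If $\mu(O)\ge\eta/4$, condition $\mu$ on the complement of $O$.
- Otherwise, multiply $\mu$ by $e$ on $O$ and normalize.

For a given set, consider the average of $\ln(1/\mu_a)$ over its elements. It starts at $\ln M$ and is never negative. The first update lowers it by at least $\eta/4$. The second lowers it by at least $\eta-(e-1)\eta/4>\eta/4$. So the recursion has depth at most $4\ell/\eta$.

Within one call $\mathcal C$ only shrinks, so for each $F$ the set $\mathrm{Out}_{\mathcal C}(F)$ only grows, and takes at most $M+1$ values. There are at most $(M+1)^{m-1}$ seeds, hence at most $e^{m\ell}$ labels per call. The number of classes is therefore at most $\exp(m\ell(4\ell/\eta+1))\le\exp(5m\ell^2/\eta)$. □

### Proof of Theorem 2

**Copies and parameters.** Take $Q$ independent copies of the instance, and let $D=d+1$.

A *state* is a history, of positive probability and length at most $d$, of one of the $nQ$ targets. The empty histories are the *roots*. The *actions* at a state $h$ are one *final action* and, if $h$ has length below $d$, the requests $(h,s)$. Actions at a state of length $i-1$ have *level* $i\le D$.

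A request $a$ leads to a random successor state, whose conditional law given the history is denoted $p(\cdot\mid a)$. A final action has no successor. The actions thus form a forest. A set of actions is *feasible* if, in each copy, the locations of its requests form a plan.

Set $r(a)=0$ for requests. For the final action at a history $h$ of target $j$, let $r(a)\in[0,1]$ be the expectation, given $h$, of $u_j$ on the locations of $h$.

Let $M$ be the number of actions and $\ell=\lceil\log_2(M+1)\rceil$. Choose an integer $P$ and $Q=\lceil nP^{50}/\mathrm{OPT}_d\rceil$ so that
$$P\ge100D\ell/\varepsilon.$$
Since $M\le Qn(q|\mathcal V|+1)^D$, we have $\ell=O(d\Lambda+\log P)$, so $P=O(d^2\Lambda/\varepsilon^2)$ is possible. For each *scale* $w\in\{2^{-1},\dots,2^{-\ell}\}$ put
$$K=Q\cdot\mathrm{OPT}_d,\qquad\eta=P^{-12},\qquad N_w=P^2K/w,\qquad m_w=\lceil N_wP^{-52}\rceil.$$
Then $K\ge nP^{50}$ and $m_w\le2N_wP^{-52}$.

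Run an optimal policy of depth $d$ independently in every copy. The *run* $T$ consists of all consulted requests and the final action at the last history of each target. It is feasible. Call a state *reached* if it is a root or the successor of a request in $T$, and call the actions at reached states *available*. The run contains one action at each reached state and no others.

Write $\varphi(T)=\sum_{a\in T}\varphi(a)$ for any function $\varphi$ on actions. The variable $r(T)$ has mean $K$. It is a sum of $Q$ independent terms in $[0,n]$, so its variance is at most $nK$. By Chebyshev's inequality, with probability at least $1/2$,
$$|r(T)-K|\le K/P.\tag{1}$$

**Returns.** A *rule* gives each action a number $c_a\ge0$. The *return* of a function $\varphi\ge0$ is defined recursively by
$$\varphi^c(a)=\varphi(a)+\sum_hp(h\mid a)\sum_{b\text{ at }h}c_b\,\varphi^c(b).$$
Let $\mathrm{val}(\varphi)=\sum_{b\text{ at a root}}c_b\varphi^c(b)$. If $c$ sums to at most one at every state, then $\mathrm{val}(\varphi)$ is the expected total of $\varphi$ when each target chooses its actions with the probabilities $c$.

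For an action $b$ at a state $h$, put $x_b=1$ if $h$ is a root. Otherwise put $x_b=1_T(a)\,p(h\mid a)$, where $a$ is the request leading to $h$. The recursion gives
$$\sum_bc_bx_b\varphi^c(b)=\mathrm{val}(\varphi)+\sum_{a\in T}\big(\varphi^c(a)-\varphi(a)\big).$$
Hence, for every rule,
$$\mathrm{val}(\varphi)-\varphi(T)=\sum_b\big(c_bx_b-1_T(b)\big)\varphi^c(b).\tag{2}$$

The next two lemmas control the right side.

**Lemma 8.** *Let $R$ be a set of actions with $|T\cap R|\le N$, where $N\ge1$. Call a rule on $R$ a candidate if it sums to at most one at every state. Suppose that each candidate comes with a finite list of functions $R\to[0,1]$, including $1_R$. Then some candidate $c$ satisfies*
$$\Big|\sum_{a\in R\text{ available}}\big(c_a-1_T(a)\big)\Phi(a)\Big|\le\eta N$$
*for every $\Phi$ on its own list. It is obtained from a fixed candidate by at most $16\ell/\eta^2$ updates, each determined by a sign and a position on the current list.*

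*Proof.* For $a\in R$ at $h$, let $c_a=e^{\theta_a}/z_h$, where $z_h=1+\sum_{b\in R\text{ at }h}e^{\theta_b}$. Start from $\theta\equiv-\ell$. The potential
$$\sum_{h\text{ reached}}\ln z_h-\sum_{a\in T\cap R}\theta_a$$
is nonnegative, because $T$ has only one action at each reached state. Initially it is at most $1+N\ell\le2N\ell$.

Let $g$ be the sum in the statement, for a listed $\Phi$ that maximizes $|g|$, and suppose $|g|>\eta N$. Since $1_R$ is listed, the total $\sigma$ of $c$ over the available actions of $R$ satisfies $\sigma\le N+|g|\le2|g|/\eta$.

Add $\gamma\Phi$ to $\theta$, where $\gamma=-\mathrm{sign}(g)\,\eta/4$. We use $\ln(1+y)\le y$, and $e^y-1\le y+y^2$ for $|y|\le1$. The potential changes by at most
$$\gamma g+\gamma^2\sigma\le-\eta|g|/8\le-\eta^2N/8.$$
This can happen at most $16\ell/\eta^2$ times. □

**Lemma 9.** *Fix $N>0$ and a function $f$ from states to $[0,1]$. Let $S$ be the sum of $f$ over the reached states other than roots, and let $\bar S=\sum_{a\in T}\sum_hp(h\mid a)f(h)$. With probability at least $1-2e^{-\eta^2N}$,*
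$$|S-\bar S|\le\eta(\bar S+N).$$

*Proof.* List the requests of $T$ in the order in which they are made. By independence of the targets, the successor $h$ of a request $a$ has law $p(\cdot\mid a)$ given the entire past. If $\bar f$ is the conditional mean of $f(h)$ and $|\gamma|\le1$, the conditional mean of $e^{\gamma f(h)}$ is at most $e^{(\gamma+\gamma^2)\bar f}$. Thus $\mathbb E\exp(\gamma(S-\bar S)-\gamma^2\bar S)\le1$. Apply Markov's inequality with $\gamma=\pm\eta$. □

**Construction of the rule.** We assign actions to disjoint *blocks* $R_1,R_2,\dots$, and fix $c$ on each block when it is created. Unassigned actions have $c=0$. Block $R_s$ has a scale $w_s$ and a class $\mathcal C_s$. The class comes from a fixed partition of all feasible sets, given by Proposition 1 with parameters $m_{w_s}$ and $\eta$.

Given the blocks created so far, let
$$\psi=r+\sum_sP^{-3}w_s1_{R_s}.$$
The *tests* are the functions
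$$r,\qquad\psi,\qquad P^{-3}w_s1_{R_s},\qquad P^{-3}w_s1_{R_s\cap\mathrm{Out}_{\mathcal C_s}(F)},$$
for all blocks $R_s$ and all seeds $F$ of $\mathcal C_s$. Every test lies between $0$ and $\psi$.

Take the scales $w$ in decreasing order. Within a scale, take the levels $i=D,\dots,1$, and perform two steps for each.

- **(a)** Let $I$ be the set of unassigned actions $a$ of level $i$ with $\psi^c(a)>w$. Let $R$ consist of $I$ and its unassigned descendants. Fit a candidate on $R$. Call a state *heavy* if the candidate gives its actions in $I$ a total above $1/P$. The new block is $R$ without the actions of $I$ at heavy states.
- **(b)** Let $R$ consist of the unassigned actions at these heavy states and their unassigned descendants. Fit a candidate on $R$. The new block is $R$.

To *fit*, give the new block the scale $w$ and the class containing $T\cap R$, and apply Lemma 8 with $N=N_w$. The list of a candidate contains $1_R$ and $1_{I\cap R}$. For each test $\varphi$, it also contains the function equal to $\varphi^c/(Pw)$ on the new block and zero elsewhere. Here the block, tests and returns are computed as if that candidate had been adopted. We verify the hypothesis $|T\cap R|\le N_w$ below.

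There are $2D\ell\le P/50$ blocks, some possibly empty. Four facts hold whichever candidates are adopted.

**(F1)** *The assigned actions are closed under taking descendants.* This is immediate from the steps. Consequently the return of each test on an existing block never changes, even as $\psi$ gains terms. Tests of later blocks have return zero there.

**(F2)** *At every state, $c$ sums to at most $1+\ell/P$.* As long as a state retains an unassigned action, it gains only in step (a) of its own level, and then at most $1/P$ per scale. The step that assigns its last action adds at most one.

**(F3)** *At the end of scale $w$, every unassigned action has $\psi^c\le w$.* This holds for such an action $a$ when its level is processed, since all of $I$ gets assigned. The return of $a$ can then change only if a child of $a$ is assigned. For the rest of this scale, that happens only in a pair of steps that also assigns $a$.

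**(F4)** *On a block of scale $w$, $\psi^c\le Pw$.* Call an action *open* if it is unassigned when scale $w$ begins. At that time its return is at most $2w$, by (F3) or, for the first scale, because $r\le1$. During the scale its own $\psi$ grows by at most $w$, and the contribution of its non-open children is unchanged. By (F2), its return is at most $3w$ plus $1+\ell/P$ times the largest return of an open child. Induction over the levels gives the bound $3wD(1+\ell/P)^D\le Pw$.

By (F4), all listed functions take values in $[0,1]$.

**Choice of the run.** The construction depends on $T$ only through a *record*, which consists of the class and the sequence of updates of each fit. In particular, $I$, $R$ and the heavy states are determined by the record.

Consider a fit at scale $w$, and let $m=m_w$. This fit and every earlier one has:

- at most $\exp(mP^{14})$ possible classes;
- at most $P^{25}$ updates;
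- lists of length at most $Pe^{m\ell}$.

So each contributes at most $\exp(mP^{26})$ possibilities to the record. The record up to this fit, together with a position $\Phi$ on the resulting list, has at most
$$\exp(mP^{27})\le\exp(\eta^2N_w/2)$$
possible values. Each value determines a function
$$f(h)=\sum_{a\in R\text{ at }h}c_a\Phi(a)\in[0,1],$$
where $c$ is the resulting candidate.

Apply Lemma 9 with $N=N_w$ to all these functions, for all fits. Since $\eta^2N_w\ge P^{28}$, the total failure probability is at most $2P\exp(-P^{28}/2)<1/2$. We can therefore fix a run $T$ that satisfies (1) and all these inequalities. We carry out the construction on this run.

**Accuracy of the rule.** We show by induction that every fit has $|T\cap R|\le N_w$, and that every block and test satisfy
$$\Big|\sum_{a\in R_s}\big(c_ax_a-1_T(a)\big)\varphi^c(a)\Big|\le5P^{-9}K.\tag{3}$$

First suppose that a fit has $|T\cap R|\le N=N_w$. Take a listed $\Phi$, with its function $f$. Lemma 8 applied to $1_R$ gives $S\le2N$. Hence $\bar S\le3N$ and $|S-\bar S|\le4\eta N$. Moreover,
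$$\sum_{a\in R}c_ax_a\Phi(a)-\sum_{a\in R\text{ available}}c_a\Phi(a)=\bar S-S.$$
With Lemma 8 this gives $|\sum_{a\in R}(c_ax_a-1_T(a))\Phi(a)|\le5\eta N$. Multiplying by $Pw$ proves (3) for the new block. By (F1), it remains true afterwards.

Now suppose that (3) holds for all blocks so far. Summing it and using (2), we find that every test satisfies
$$\Big|\mathrm{val}(\varphi)+\sum_{a\in T\text{ unassigned}}\varphi^c(a)-\varphi(T)\Big|\le P^{-8}K.\tag{4}$$
Also $\psi(T)\le r(T)+\sum_sP^{-3}w_sN_{w_s}\le1.1K$. So (4) for $\psi$ shows that the next step (a) has $|T\cap I|\le2K/w$. Each action of $T\cap R$ is in $T\cap I$ or below an action of $T\cap I$, and $T$ has at most $D$ actions per target. Therefore $|T\cap R|\le2DK/w\le N_w$.

Lemma 8 applied to $1_I$ shows that the candidate gives the available actions of $I$ a total of at most $3K/w$. Thus at most $3PK/w$ heavy states are reached. Step (b) then has $|T\cap R|\le3DPK/w\le N_w$. This completes the induction.

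At the end, (F3) shows that the unassigned actions have total return at most $M2^{-\ell}\le1$. From (1), (4) and Proposition 1 we obtain, for every block $R_s$ of scale $w$ and every seed $F$ of $\mathcal C_s$,
$$\mathrm{val}(r)\ge(1-2/P)K,\qquad\mathrm{val}(1_{R_s})\le2N_w,$$
$$\mathrm{val}\big(1_{R_s\cap\mathrm{Out}_{\mathcal C_s}(F)}\big)\le\eta N_w+P^{-5}K/w\le2P^{-5}K/w.\tag{5}$$

Divide $c$ by $1+\ell/P$. By (F2) it now sums to at most one at each state. The upper bounds above and (F4) still hold, and $\mathrm{val}(r)$ retains at least a fraction $1-D\ell/P$ of its value. Define the weights $v=r^c$ from this rule. On a block of scale $w$ they are at most $Pw$.

**Serving the requests.** Let every target follow $c$ independently, with fresh readings and with all requests served. Let $Z_i$ be the resulting set of requests of level $i$. All of them lie in blocks.

Fix $i$ and a block $R_s$ of scale $w$. Form batches from $Z_i\cap R_s$ as follows. Start with $F=\emptyset$, and keep adding a remaining request outside $\mathrm{Out}_{\mathcal C_s}(F)$. When $|F|=m_w$, remove this batch and start another. Stop when a batch cannot be completed, keeping it as the last one, or after $4P^{52}$ batches. Each batch lies in a member of $\mathcal C_s$, so it is feasible.

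If a batch $F$ cannot be completed, all leftover requests lie in $\mathrm{Out}_{\mathcal C_s}(F)$. Otherwise at least $4N_w$ requests have been removed. The number left over is therefore at most
$$\max_{F\text{ seed}}\big|Z_i\cap R_s\cap\mathrm{Out}_{\mathcal C_s}(F)\big|+\big(|Z_i\cap R_s|-4N_w\big)^+.$$

Each cardinality $X$ here is a sum of independent indicators, one per target, so $\mathbb Ee^X\le e^{2\mathbb EX}$. There are at most $e^{m_w\ell}$ seeds. By Jensen's inequality and (5), the first term has expectation at most $m_w\ell+4P^{-5}K/w$. Since $y^+\le e^y$, the second has expectation at most one. Together they are at most $5P^{-5}K/w$, so the expected leftover weight is at most $5P^{-4}K$.

Summing over the blocks and levels, each $Z_i$ is covered by $P^{53}$ feasible sets, except for requests whose expected total weight over all levels is at most $K/P^2$.

**Return to one copy.** For a given copy, let $G$ be the expected total of $r$ over its targets in this process. Let $\Delta_i$ be the expectation of the least weight of its requests in $Z_i$ that $P^{53}$ plans can leave unserved. A feasible set restricts to a plan in each copy. Averaging over the copies, some copy satisfies
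$$(1-d/P)\,G-\sum_i\Delta_i\ \ge\ \Big(1-\frac{d+D\ell+3}{P}\Big)\mathrm{OPT}_d\ \ge\ (1-\varepsilon)\mathrm{OPT}_d.\tag{6}$$

Use the values $c$ and $v$ on the requests of this copy as the table, and set $L=\lceil\alpha P^{54}\rceil$. Couple TRIAGE with the process above, so that its requests in round $i$ form a subset of $Z_i$.

Suppose the best $P^{53}$ plans would serve weight $W$ in some round. Each planner call gains at least a fraction $1/(\alpha P^{53})$ of the remaining shortfall from $W$. The $L$ calls thus serve at least $(1-1/P)W$. The expected weight of this copy's requests in $Z_i$ is at most $G$. Hence the expected unserved weight in round $i$ is at most $\Delta_i+G/P$.

Whether a request $a$ is served is decided before its reading is used. Leaving it unserved therefore forfeits exactly $v(a)$ of the expected total of $r$. So the final actions that TRIAGE reaches have expected total $r$ at least the left side of (6). Since each $u_j$ is nonnegative and nondecreasing, the expected utility is at least this total. □

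### Proof of Theorem 5

Let $\pi$ be optimal and let $m=t-1$. Define a policy $\pi'$ that imitates $\pi$ but uses only the first $m$ readings of each cell from locations that see it. After the $m$-th reading, it guesses the cell's occupancy. It does so by comparing the sum of the readings with the sum of the midpoints between their detection and false alarm probabilities. It simulates later readings from this guess. It also consults the first location of $\mathcal W_j$ that it visits, in order to receive credit for the rescue. Thus $\pi'$ has depth $t$.

Given the occupancies, the centered readings of a cell are martingale differences, each with a range of length one. By the Azuma–Hoeffding inequality, the probability of making a wrong guess for a given cell is at most $e^{-m\beta^2/2}$. The policies can be coupled to agree until a wrong guess is made. Hence
$$\mathrm{OPT}_t\ge\mathrm{OPT}-n^2e^{-m\beta^2/2}\ge(1-\varepsilon/2)\mathrm{OPT}.$$
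Apply Theorem 2 to the family of team plans, with $d=t$, $\alpha=1$ and accuracy $\varepsilon/2$. □

### Proof of Proposition 6

(a) Let $n=2^H$. Attach $n$ paths of length $2^{H+1}$ to the base, one per cell. Each path has *marks* at the distances $2^i$, for $i=1,\dots,H+1$. The first $H$ marks see the cell of that path, and the last mark rescues it. A cell is occupied with probability $1/n$. Its readings equal one if it is occupied, and are fair coin flips otherwise. Let $B=16n(H+2)$.

Follow each path until its first zero reading or its end, and return. The expected travel per path is at most $4(H+1)+4$. By Markov's inequality, the whole search fits in the budget with probability at least $3/4$. A survivor exists with probability at least $1-1/e$. Abandoning the search when the budget requires it therefore gives $\mathrm{OPT}\ge1/3$.

Now consider a $(t,L)$-policy, and let $g=(H+1)/t$. For a survivor to be rescued, its path must gain at least $g$ newly visited marks in some round. If $i\le H$ marks of a path were visited before a round, its cell is occupied with conditional probability at most $2^i/n$. Gaining $g$ marks requires travel at least $2^{i+g}$ on that path. A round has total travel at most $LB$, so the expected number of occupied paths that make such a gain in it is at most $LB\,2^{-g}/n$. Sum over the $t$ rounds and use $2^{-g}\le n^{-1/t}$.

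(b) Take a complete tree with height and branching factor $H$, directed away from the root. The plans are the subsets of paths from the root. Each other vertex is a cell that is occupied with probability $1/H$, seen without error from its parent, and rescued by visiting it. Thus $H=\Theta(\log n/\log\log n)$.

Moving to an occupied child whenever one exists has depth two and earns at least $(1-1/e)H$. On a nonadaptive sortie, only the first previously unvisited cell can have been seen before, even if replanning is allowed after every sortie. Each sortie therefore gains at most $1+H\cdot(1/H)=2$ in expectation. □

### Proofs of Propositions 4 and 7

Given a graph $\mathcal H$ on $\nu$ vertices and an integer $\lambda$, build a tree as follows. Each vertex of $\mathcal H$ has a *lookout* and a *hub*, each joined to the base by its own path of length $\lambda$. For each ordered adjacent pair $(y,z)$, create $\nu^4$ cells, each occupied with probability $\nu^{-4}$. These cells are seen without error from lookout $y$. Each is rescued at its own leaf, adjacent to hub $z$.

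Let $e(b)$ be the largest number of ordered adjacent pairs among at most $b$ vertices of $\mathcal H$. A robot that acts on its own readings and travels at most $B'$ rescues, in expectation, at most
$$B'\nu^{-4}+(2+2\ln\nu)\,e(B'/\lambda)\tag{7}$$
survivors. Indeed, a leaf first entered before its lookout was visited is occupied with conditional probability $\nu^{-4}$, which gives the first term. Every other rescue belongs to a pair whose lookout and hub were both visited, and the robot visits at most $B'/\lambda$ lookouts and hubs. The number $X$ of survivors on a pair satisfies $\mathbb Ee^X\le e^2$. Its maximum over the pairs therefore has expectation at most $2+2\ln\nu$.

*Proposition 4.* Let $\mathcal H$ be complete, $\lambda=\nu$, $k=2\nu$ and $B=4\nu$. A communicating team sends one robot to each lookout and each hub. The robot at hub $z$ then rescues one survivor from each pair $(y,z)$ that has any, and returns. This earns at least $(1-1/e)\nu(\nu-1)$. By (7), a robot acting on its own readings earns $O(\log\nu)$, so a team of such robots earns $O(\nu\log\nu)$. □

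*Proposition 7.* Manurangsi [2017] proves the following for some constant $c>0$. Under the exponential time hypothesis, no polynomial time algorithm, given $\mathcal H$ and $\kappa$, distinguishes between these cases:

- $\mathcal H$ has a clique on $\kappa$ vertices.
- Every set of $\kappa$ vertices spans at most $\zeta\binom\kappa2$ edges, where $\zeta=\nu^{-1/(\log\log\nu)^c}$.

His reduction is deterministic, so the randomized hypothesis excludes randomized algorithms as well. We may assume $\kappa\ge2$.

Take $\lambda=\kappa^2$ and $B=6\kappa^3$, and put $L=(\log|\mathcal V|)^C$. The instance has size polynomial in $\nu$. In the first case, the robot visits the lookouts of the clique and then its hubs, rescuing one survivor per pair where possible. Hence $\mathrm{OPT}\ge(1-1/e)\kappa(\kappa-1)\ge\kappa^2/4$, and the assumed policy earns at least $\kappa^2/(4L)$.

In the second case, averaging over subsets of size $\kappa$ gives $e(6L\kappa)\le\zeta(6L\kappa)^2$. By (7), every policy with travel at most $LB$ earns at most
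$$6L/\nu+36\zeta L^2\kappa^2(2+2\ln\nu),$$
which is below $\kappa^2/(8L)$ for large $\nu$. Polynomially many simulations of the assumed policy would distinguish the two cases. □
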